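# An Infeasible Interior Point Method for Nonconvex Programming with $O(\varepsilon^{-3/2})$ Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interior point method is given for nonconvex programs with $p$ equality and inequality constraints. The starting point has to satisfy only the inequalities, strictly. Near the set defined by the inequalities, the functions and their first two derivatives are assumed to be bounded and the Hessians to be Lipschitz, with known constants. Neither a normal cone condition nor a constraint qualification is used. For small $\varepsilon$, the method returns an $\varepsilon$-Fritz John point, or an approximately stationary point of the constraint violation, within $O(\sqrt{p+1}\,\varepsilon^{-3/2})$ iterations. Each iteration solves a convex semidefinite subproblem inexactly and has polynomial cost. Among iteration bounds for deterministic methods that are independent of the number of variables, the exponent $3/2$ is optimal. It improves the exponent $7/4$ of Hinder and Ye, at a higher cost per iteration.

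**Key words:** *nonconvex programming, infeasible interior point method, iteration complexity, semidefinite relaxation, Fritz John point*

**Mathematics Subject Classification:** *90C30, 90C51, 90C60*

## 1 Introduction

The subject of this paper is the program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$, $h:R^n\to R^l$ and $g:R^n\to R^m$ are smooth and may be nonconvex. Put $p=m+l$ and $\Omega_1=\{x\mid g(x)\le0\}$.

Combined homotopy methods [6, 10] reach a Karush–Kuhn–Tucker (KKT) point of (1.1) along a smooth interior path, provided that a normal cone condition holds and a feasible interior point is known. In [18], Yang, Yu and Xu required of the starting point only that $g(x^{(0)})<0$. This setting is delicate, since a large class of line search interior point methods can stall in it [17]. The theorem in [18] keeps a normal cone condition on $\Omega_1$. It also assumes positive linear independence of the constraint gradients at the accumulation points of the path, a hypothesis that its authors regard as unsatisfactory. It gives no bound on the work. This raises the question of what can be guaranteed from such a starting point without either hypothesis, and at what cost.

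Without constraints the cost is known. If the Hessian is Lipschitz, cubic regularization finds a point with $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations [13], and this order is optimal [3]. The same order is available for linear constraints [8] and on manifolds with a suitable retraction [1]. The recent preprint [19] transfers unconstrained rates to nonconvex inequalities. Its local reformulation solves linear systems through a factorization of a constraint Jacobian, and so appears to rely on linear independence.

For general constraints there has been a gap.

- In [4], an $O(\varepsilon^{-2})$ bound was obtained for equality constraints, when feasibility and scaled stationarity are both required to accuracy $\varepsilon$.
- In [9], Hinder and Ye proved that a log barrier method finds an approximate Fritz John point under nonconvex inequalities in $O(\varepsilon^{-7/4})$ iterations.
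- The order $\varepsilon^{-3/2}$ is reached in [11, 12], with subproblems that contain the nonconvex constraints or nonconvex Taylor models of them. No polynomial algorithm is known for such subproblems. Even finding a KKT point of a box constrained quadratic program is CLS-complete [5].

Here the gap in the exponent is closed. Under the smoothness and starting hypotheses A1 and A2 below, Theorem 3.2 gives $O(\sqrt{p+1}\,\varepsilon^{-3/2})$ iterations of polynomial cost, with no constraint qualification. To my knowledge, this order was not known for polynomial-cost iterations even under the Mangasarian–Fromovitz constraint qualification (MFCQ).

The subproblem is a variant of Shor's relaxation [16], in which a matrix $X\succeq vv^T$ replaces the products of the entries of a step $v$. No step can realize the remainder $X-vv^T$. The new device is to keep this remainder as part of the iterate. It stays small enough to change values and gradients by only $O(\varepsilon)$, and it enters the merit function through the primal-dual Newton matrix. Two facts then hold. Every decrease predicted by the relaxation is achieved. If the relaxation predicts almost no decrease, a single short Newton step solves the problem, even when the Newton matrix is singular.

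Several ingredients are borrowed. The matrix sets are of the kind used for sums of eigenvalues [14]. The rank reduction is an elementary case of the argument of Barvinok [2] and Pataki [15]. The two phases and the scaling of residuals by the multipliers follow [4, 9].

Section 2 constructs the subproblem and proves the two facts. Section 3 states the method and proves its complexity.

The columns of $\nabla g$ and $\nabla h$ are the constraint gradients. Multipliers are written $\lambda=(y,z)\in R^m\times R^l$, with $Y=\mathrm{Diag}(y)$ and $\nu=\nu(\lambda)=1+\|\lambda\|_1$. The norm $\|\cdot\|$ is Euclidean or spectral, $\langle K,X\rangle=\operatorname{tr}(K^TX)$, and $t_+=\max\{t,0\}$. For a symmetric matrix $X$ of order $n+p$, $X_{11}$ is its leading $n\times n$ block and $X_{12}$ is the adjacent $n\times p$ block. If $l=0$, then $\|h\|_\infty=0$.

## 2 The Merit Function and the Convex Subproblem

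**Definition 2.1.** Let $g(x)<0$.

(a) $x$ is an *$\varepsilon$-Fritz John point* if $\|h(x)\|_\infty\le\varepsilon$ and some $\lambda$ with $y\ge0$ satisfies

$$\|\nabla f(x)+\nabla g(x)y+\nabla h(x)z\|\le\varepsilon\nu,\qquad \|Yg(x)\|_\infty\le\varepsilon\nu.$$

(b) $x$ is an *$\varepsilon$-infeasible stationary point* if $\|h(x)\|_\infty>\varepsilon/2$ and some $\lambda$ with $y\ge0$, $z\ne0$ satisfies

$$\|\nabla g(x)y+\nabla h(x)z\|\le\varepsilon\|\lambda\|_1,\quad \|Yg(x)\|_\infty\le\varepsilon\|\lambda\|_1,\quad z^Th(x)\ge\tfrac12\|z\|_1\|h(x)\|_\infty .$$

An outcome like (b) must be allowed, since (1.1) may be infeasible. It cannot occur when $l=0$.

Two hypotheses are in force from now on.

**A1.** *Constants $B,L\ge1$ are known such that each $c\in\{f,g_1,\dots,g_m,h_1,\dots,h_l\}$ is twice continuously differentiable on $U=\{x\mid \operatorname{dist}(x,\Omega_1)<1\}$, with $|c|\le B$, $\|\nabla c\|\le L$ and $\|\nabla^2c\|\le L$ on $U$, and $\nabla^2c$ is $L$-Lipschitz on every segment in $U$.*

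**A2.** *A point $x^{(0)}$ with $g(x^{(0)})<0$ is given, and $0<\varepsilon\le\min\{(p+1)^{-2},-g_1(x^{(0)}),\dots,-g_m(x^{(0)})\}$.*

Constants as in A1 exist whenever $\Omega_1$ is bounded and the data are of class $C^3$.

Set

$$\delta=\frac{\varepsilon}{100},\quad \kappa=4p+6,\quad r=\sqrt{\frac{\delta}{\kappa L}},\quad \mu=6\delta,\quad \tau=\delta r,\quad \Lambda=\frac{5B}{\delta}.$$

Since $6\le\kappa\le6(p+1)$ and $\max\{1,l\}\le\kappa/4$, we have

$$\kappa Lr^2=\delta,\qquad \kappa r\le\tfrac14,\qquad r\le\tfrac1{24},\qquad \|y\|_1+l\le\tfrac14\kappa\nu. \tag{2.1}$$

The method has two phases, which differ only in three constants:

$$(\sigma,\gamma,Z)=(0,\delta,1)\ \text{ in Phase I},\qquad (\sigma,\gamma,Z)=(1,92\delta,\Lambda)\ \text{ in Phase II}.$$

With derivatives taken in $x$, define

$$F(x,\lambda)=\sigma f(x)+y^Tg(x)+z^Th(x),\qquad A(x,\lambda)=\big(\nabla g(x)Y,\ \nabla h(x)\big),$$

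$$M(x,\lambda)=\begin{pmatrix}\nabla^2F(x,\lambda)&A(x,\lambda)\\ A(x,\lambda)^T&0\end{pmatrix}.$$

Thus $M$ is the primal-dual Newton matrix for relative changes of $y$ and absolute changes of $z$, with the lower diagonal block omitted. It is essential that $M$ is affine in $\lambda$, say $M=M_0(x)+\sum_{i=1}^p\lambda_iM_i(x)$.

Write $v=(d,w)\in R^n\times R^p$, and introduce the convex sets

$$\begin{aligned}
\mathcal K&=\{(v,X)\mid vv^T\preceq X\preceq r^2I,\ \operatorname{tr}X\le\kappa r^2\},\\
\mathcal S&=\{S\mid 0\preceq S\preceq r^2I,\ \operatorname{tr}S\le(\kappa-1)r^2\},\\
\mathcal Y&=\{(y,z)\mid 0<y_i\le\Lambda\ \text{for all } i,\ \|z\|_1\le Z\}.
\end{aligned}$$

On $\mathcal K$ we have $\|v\|\le r$, and $(0,S)\in\mathcal K$ for every $S\in\mathcal S$. With $F$, $A$ and $M$ evaluated at $(x,\lambda)$, let

$$\Psi(x,v,X;\lambda)=F+\nabla F^Td+\tfrac12\langle M,X\rangle+r\|A^Td\|_1+\delta\nu\Big(\|d\|+\frac{\operatorname{tr}X_{11}}{r}\Big)+Q(\lambda), \tag{2.2}$$

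$$Q(\lambda)=\sum_{i=1}^m\Big(3\delta y_i+\mu+\mu\log\frac{y_i}{\mu}\Big)-\gamma\|z\|_1 .$$

The function $\Psi$ is convex in $(v,X)\in\mathcal K$. It is concave in $\lambda\in\mathcal Y$, because $\|A^Td\|_1$ and $\|y\|_1$ are affine in $y>0$, and the coefficient of $\|z\|_1$ is at most $\delta(\kappa+1)r-\gamma<0$.

The *subproblem* at $x$ is

$$\min_{(v,X)\in\mathcal K}P(x,v,X),\qquad P(x,v,X)=\max_{\lambda\in\mathcal Y}\Psi(x,v,X;\lambda). \tag{2.3}$$

The *merit function* is $\Phi(x,S)=P(x,0,S)$, for $x\in U$ and $S\in\mathcal S$.

To make $\Phi$ explicit, write $\frac12\langle M,S\rangle=o_0+y^To'+z^To''$. Each of the numbers $o_0,o_i',o_j''$ is a sum of two kinds of terms. There is at most one term $\frac12\langle\nabla^2c,S_{11}\rangle$, of modulus at most $\delta/2$. There are at most $\max\{1,l\}$ inner products of a gradient with a column of $S_{12}$, each of modulus at most $Lr^2$. Put $\rho=\delta\operatorname{tr}S_{11}/r$ and $a_i=g_i(x)+o_i'+\rho+3\delta$. By (2.1),

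$$|o_0|,\ |o_i'|,\ |o_j''|\le\delta,\qquad 0\le\rho\le\delta,\qquad g_i(x)+2\delta\le a_i\le g_i(x)+5\delta. \tag{2.4}$$

In this notation,

$$\Psi(x,0,S;\lambda)=\sigma f+o_0+\rho+\sum_{i=1}^m\Big(y_ia_i+\mu+\mu\log\frac{y_i}\mu\Big)+z^T(h+o'')+(\rho-\gamma)\|z\|_1, \tag{2.5}$$

and therefore

$$\Phi(x,S)=(\sigma f+o_0+\rho)+\sum_{i=1}^m b(a_i)+Z\big(\|h+o''\|_\infty+\rho-\gamma\big)_+ . \tag{2.6}$$

Here $b(a)=\max_{0<t\le\Lambda}\{ta+\mu+\mu\log(t/\mu)\}$ is the logarithmic barrier, continued linearly once its slope reaches $\Lambda$. Dropping the bound on $t$, taking $t=\mu/B$, and taking $t=\Lambda$ give, in turn,

$$b(a)\le-\mu\log(-a)\ \ (a<0),\qquad b(a)\ge-\mu\log B\ \ (a\ge-B),\qquad b(a)\ge\Lambda a. \tag{2.7}$$

The first theorem says that nothing is lost by relaxing.

**Theorem 2.2.** *Let $x\in\Omega_1$ and $(v,X)\in\mathcal K$. With one symmetric eigendecomposition and polynomially many further operations, one can compute $x^+$ and $S^+\in\mathcal S$ such that*

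$$\|x^+-x\|\le2r,\qquad \Phi(x^+,S^+)\le P(x,v,X).$$

*Proof.* (i) *Construction.* Let $S'=X-vv^T$. Then $0\preceq S'\preceq r^2I$ and $\operatorname{tr}S'\le\kappa r^2$. If $\operatorname{tr}S'\le(\kappa-1)r^2$, put $S''=S'$ and $u=0$.

Otherwise, let $q_1,\dots,q_{n+p}$ be orthonormal eigenvectors of $S'$. Consider the matrices $S''=\sum_jt_jq_jq_j^T$ with $0\le t_j\le r^2$ and

$$\langle M_i(x),S''\rangle=\langle M_i(x),S'\rangle\ \ (0\le i\le p),\qquad \operatorname{tr}S''_{11}=\operatorname{tr}S'_{11},\qquad \operatorname{tr}S''=\operatorname{tr}S'. \tag{2.8}$$

These are $p+3$ linear equations in $t$, and the eigenvalues of $S'$ solve them. While more than $p+3$ of the $t_j$ lie in $(0,r^2)$, move along a nonzero solution of the homogeneous equations supported on those indices, until one more $t_j$ reaches a bound. After at most $n+p$ moves, no more than $p+3$ of the $t_j$ lie in $(0,r^2)$.

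Since $\operatorname{tr}S''>(4p+5)r^2$, the eigenspace of $S''$ for the eigenvalue $r^2$ now has dimension greater than $3p+2$. It therefore contains a vector $(u,0)\in R^n\times R^p$ with $\|u\|=r$ and

$$\nabla c(x)^Tu=0,\qquad d^T\nabla^2c(x)u=0\qquad\text{for all }c\in\{f,g_i,h_j\}. \tag{2.9}$$

Indeed, the vanishing of the last $p$ entries and (2.9) are $3p+2$ homogeneous linear conditions.

In both cases (2.8) and (2.9) hold, and $\|u\|\in\{0,r\}$. Define

$$x^+=x+d+u,\qquad S^+=S''-(u,0)(u,0)^T.$$

Then $S^+\in\mathcal S$ and $\xi:=\|x^+-x\|\le2r<1$, so the segment from $x$ to $x^+$ lies in $U$.

(ii) *Estimate.* Fix any $\lambda\in\mathcal Y$, and let $F$, $A$, $M$ and $H=\nabla^2F$ be evaluated at $(x,\lambda)$. Taylor's formula and (2.9) give

$$F(x^+,\lambda)\le F+\nabla F^Td+\tfrac12d^THd+\tfrac12u^THu+\tfrac23\nu Lr^2\xi .$$

By (2.8) and $\|w\|_\infty\le r$,

$$\begin{aligned}\tfrac12\langle M,S^+\rangle&=\tfrac12\langle M,X\rangle-\tfrac12d^THd-w^TA^Td-\tfrac12u^THu\\
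&\le\tfrac12\langle M,X\rangle-\tfrac12d^THd-\tfrac12u^THu+r\|A^Td\|_1 .\end{aligned}$$

From $x$ to $x^+$ the matrix $H$ changes by at most $\nu L\xi$ in norm. The changes in the columns of $A$ have norms summing to at most $(\|y\|_1+l)L\xi$. Since $S^+\succeq0$ has trace at most $\kappa r^2$ and columns of norm at most $r^2$, (2.1) gives

$$\tfrac12\langle M(x^+,\lambda)-M,S^+\rangle\le\big(\tfrac12\kappa+\tfrac14\kappa\big)\nu Lr^2\xi .$$

Add the three estimates. The quadratic terms cancel. As $\frac23+\frac34\kappa\le\kappa$, we obtain

$$F(x^+,\lambda)+\tfrac12\langle M(x^+,\lambda),S^+\rangle\le F+\nabla F^Td+\tfrac12\langle M,X\rangle+r\|A^Td\|_1+\delta\nu\xi .$$

Finally, $\operatorname{tr}S^+_{11}=\operatorname{tr}X_{11}-\|d\|^2-\|u\|^2$ and $\|u\|^2/r=\|u\|$, so

$$\xi+\frac{\operatorname{tr}S^+_{11}}r\le\|d\|+\frac{\operatorname{tr}X_{11}}r .$$

Hence $\Psi(x^+,0,S^+;\lambda)\le\Psi(x,v,X;\lambda)$. The pair $(x^+,S^+)$ does not depend on $\lambda$, so maximizing over $\mathcal Y$ proves the theorem. □

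The second theorem treats the case in which the relaxation offers almost no decrease.

**Theorem 2.3.** *Let $x\in\Omega_1$, $S\in\mathcal S$ and $\lambda\in\mathcal Y$ satisfy*

$$\Psi(x,v,X;\lambda)\ge\Psi(x,0,S;\lambda)-2\tau\qquad\text{for all }(v,X)\in\mathcal K. \tag{2.10}$$

*Then there are $s\in R^n$ and $\omega\in R^p$ such that*

$$\|s\|\le2r,\quad\|\omega\|_\infty\le3r,\quad\|\nabla F+\nabla^2F\,s+A\omega\|\le7\delta\nu,\quad\|A^Ts\|\le2\delta .$$

*Proof.* Let $q=(q',q'')\in R^n\times R^p$ be a unit vector, and put

$$\Pi=I-qq^T,\qquad v=rq,\qquad X=\Pi S\Pi+r^2qq^T.$$

Then $vv^T\preceq X\preceq r^2I$ and $\operatorname{tr}X\le\operatorname{tr}S+r^2$, so $(v,X)\in\mathcal K$. From

$$X-S=-qq^TS-Sqq^T+(q^TSq+r^2)qq^T$$

we get $|\langle K,X-S\rangle|\le4r^2\|Kq\|$ for every symmetric $K$. Apply this with $K=M$ and with the orthogonal projector onto $R^n\times\{0\}$. Substituting in (2.10) and dividing by $r$ gives

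$$0\le\nabla F^Tq'+2r\|Mq\|+r\|A^Tq'\|_1+5\delta\nu\|q'\|+2\delta\|q\| .$$

The right side is the support function, at $q$, of the compact convex set of all vectors

$$\begin{pmatrix}\nabla F\\0\end{pmatrix}+M\begin{pmatrix}s\\ \omega^{1}\end{pmatrix}+\begin{pmatrix}A\omega^{2}\\0\end{pmatrix}+\begin{pmatrix}t^1\\0\end{pmatrix}+t^2$$

with $\|(s,\omega^1)\|\le2r$, $\|\omega^2\|_\infty\le r$, $\|t^1\|\le5\delta\nu$ and $\|t^2\|\le2\delta$. The support function is nonnegative in every direction, so the set contains $0$. Take a representation of $0$ and put $\omega=\omega^1+\omega^2$. Its two block rows give the assertion. □

**Remark.** For fixed $\lambda$, the minimum of $\langle M,S\rangle$ over $\mathcal S$ is $r^2$ times the sum of the negative ones among the $\kappa-1$ smallest eigenvalues of $M$. Along a near-null vector of $M$, the matrix $S$ can be changed at almost no cost. It can therefore absorb the curvature of the constraints in just those directions where Newton's method fails.

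## 3 The Method and Its Complexity

**Algorithm 3.1**

**Step 1.** *Initialization.* Set $x=x^{(0)}$ and $S=0$, and start in Phase I.

**Step 2.** *The phase test.* If the phase is I and $\|h(x)\|_\infty\le90\delta$, pass to Phase II, keeping $x$ and $S$.

**Step 3.** *The subproblem.* Find $(v,X)\in\mathcal K$ and $\lambda\in\mathcal Y$ with

$$P(x,v,X)-\min_{\mathcal K}\Psi(x,\cdot,\cdot\,;\lambda)\le\tau. \tag{3.1}$$

**Step 4.** *The descent step.* If $P(x,v,X)\le\Phi(x,S)-\tau$, replace $(x,S)$ by the pair $(x^+,S^+)$ of Theorem 2.2 and go to Step 2.

**Step 5.** *The final Newton step.* Find $s$ and $\omega$ with

$$\|s\|\le2r,\quad\|\omega\|_\infty\le3r,\quad\|\nabla F+\nabla^2F\,s+A\omega\|\le8\delta\nu,\quad\|A^Ts\|\le3\delta. \tag{3.2}$$

Return $x^*=x+s$ and $\lambda^*=(y^*,z^*)$, where $y_i^*=y_i(1+\omega_i)$ and $z_j^*=z_j+\omega_{m+j}$.

**Theorem 3.2.** *Under A1 and A2, Algorithm 3.1 is well defined and has the following properties.*

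(i) *Every iterate satisfies $g(x)<0$, and the number of iterations is at most*

$$1+5000\,B\sqrt{(4p+6)L}\;\varepsilon^{-3/2}.$$

(ii) *The output is an $\varepsilon$-Fritz John point if the algorithm stops in Phase II, and an $\varepsilon$-infeasible stationary point if it stops in Phase I. In both cases $\lambda^*$ serves as the multiplier.*

(iii) *An iteration evaluates $f,g,h$ and their first two derivatives at one point. In addition it needs at most one symmetric eigendecomposition, and a number of real operations (including square roots and logarithms) polynomial in $n$, $p$ and $\log(BL/\varepsilon)$.*

*Proof.* (i) By A2, $m\le\varepsilon^{-1/2}$. Hence $m\mu\log(2/\varepsilon)\le0.1$ and $m\mu\log B\le0.1B$.

At the start $a_i\le-\varepsilon/2$, so (2.6) and (2.7) give $\Phi\le B+0.1$. When the phase changes, the first term of (2.6) grows by at most $B+\delta$ and the barrier terms are unchanged. The last term becomes zero, because $\|h+o''\|_\infty+\rho\le92\delta$.

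Suppose that $k$ descent steps have been taken, each from a point of $\Omega_1$. By Theorem 2.2, the current point lies in $U$ and

$$\Phi(x,S)\le3B-k\tau .$$

The terms of (2.6) are bounded below by $-B-\delta$, by $-\mu\log B$ for each $i$, and by $0$, respectively. So the sum of any selection of them is at least $-2B$. It follows that $k\le5B/\tau$, and that each single term is at most $5B=\Lambda\delta$. By (2.7), $a_i\le\delta$. With (2.4), this gives

$$g_i(x)\le-\delta\ \text{ for all } i,\qquad\text{and}\qquad\|h(x)\|_\infty\le94\delta\ \text{ in Phase II}. \tag{3.3}$$

In particular $x\in\Omega_1$, and the induction continues. Since $5B/\tau=5000B\sqrt{\kappa L}\,\varepsilon^{-3/2}$, (i) follows.

(ii) At Step 5, (3.1) and the failure of the test in Step 4 give

$$\min_{\mathcal K}\Psi(x,\cdot,\cdot\,;\lambda)\ge\Phi(x,S)-2\tau .$$

This has two consequences. First, (2.10) holds, so (3.2) is solvable by Theorem 2.3. Second, since $(0,S)\in\mathcal K$,

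$$\lambda\text{ maximizes (2.5) over }\mathcal Y\text{ to within }2\tau\le\delta/12. \tag{3.4}$$

Let $\nu^*=\nu(\lambda^*)$. By (2.1), $|\omega_i|\le\frac18$, so $y^*>0$. Also

$$\|\lambda^*-\lambda\|_1\le3r(\|y\|_1+l)\le\tfrac34\kappa r\nu\le\tfrac3{16}\nu. \tag{3.5}$$

For every constraint function $c$,

$$|c(x^*)-c(x)-\nabla c(x)^Ts|\le2Lr^2\le\delta/3. \tag{3.6}$$

(a) *Stationarity.* We have $\nabla F(x,\lambda^*)=\nabla F(x,\lambda)+A\omega$. By Taylor's formula, (3.2) and (3.5),

$$\|\nabla F(x^*,\lambda^*)\|\le8\delta\nu+L\|\lambda^*-\lambda\|_1\|s\|+\tfrac12\nu^*L\|s\|^2\le(8+1.5+0.4)\delta\nu\le14\delta\nu^* .$$

(b) *The inequalities.* The last condition in (3.2) gives $|\nabla g_i(x)^Ts|\le3\delta/y_i$.

If $y_i\le\Lambda/2$, compare $y_i$ with $2y_i$ in (3.4). This gives $-y_ia_i\ge\mu\log2-2\tau\ge3\delta$, so $|\nabla g_i(x)^Ts|\le-a_i$. By (2.4) and (3.6),

$$g_i(x^*)\le g_i(x)-a_i+\delta/3\le-5\delta/3 .$$

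If $y_i>\Lambda/2$, then $3\delta/y_i\le\delta/3$, and (3.3) and (3.6) give $g_i(x^*)\le-\delta/3$. Thus $g(x^*)<0$.

(c) *Complementarity.* Compare $y_i$ with $y_i/2$ in (3.4). This gives $-y_ia_i\le2\mu\log2+4\tau\le9\delta$. By (2.4) and (3.6),

$$-y_ig_i(x^*)\le y_i(-a_i+5\delta)+3\delta+y_i\delta/3\le12\delta+6\delta y_i .$$

Multiplying by $1+\omega_i\le\frac98$ gives $y_i^*|g_i(x^*)|\le14\delta\nu^*$.

(d) *The equalities.* By (3.2) and (3.6), $\|h(x^*)-h(x)\|_\infty\le4\delta$. In Phase II, (3.3) then gives $\|h(x^*)\|_\infty\le98\delta<\varepsilon$. Together with (a)–(c), this shows that $x^*$ is an $\varepsilon$-Fritz John point.

In Phase I, put $\eta=\|h(x)\|_\infty>90\delta$ and $\eta^*=\|h(x^*)\|_\infty>86\delta$. Now $\|z\|_1\le1$ and $\gamma=\delta$, so (3.4) and (2.4) give

$$z^Th(x)+\delta\ \ge\ z^T(h(x)+o'')+(\rho-\delta)\|z\|_1\ \ge\ \eta-2\delta-2\tau .$$

Thus $z^Th(x)\ge\eta-4\delta$, and so $z^Th(x^*)\ge\eta^*-12\delta$. Since $\|z^*-z\|_1\le3rl\le\frac3{16}$,

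$$z^{*T}h(x^*)\ge(1-3rl)\eta^*-12\delta\ge\tfrac23\eta^*,\qquad\|z^*\|_1\le1+3rl\le\tfrac{19}{16}. \tag{3.7}$$

Hence $z^{*T}h(x^*)\ge\frac12\|z^*\|_1\eta^*$ and $\|z^*\|_1\ge\frac23$. The latter gives $14\delta\nu^*\le35\delta\|\lambda^*\|_1$. As $\sigma=0$, parts (a)–(c) show that $x^*$ is an $\varepsilon$-infeasible stationary point.

(iii) Apart from the logarithm, $\Psi$ is affine in $y_i$ with coefficient at least $-(B+L)$. The maximum in (2.3) is therefore unchanged if $\mathcal Y$ is restricted to the compact set where all $y_i\ge\mu/(B+L)$. The minimax theorem applies on this set. To obtain (3.1), it suffices to minimize $P$ and to maximize the concave function $\lambda\mapsto\min_{\mathcal K}\Psi$, each to accuracy $\tau/2$.

The function $P$ has a closed form like (2.6). Each value of the concave function is a convex minimum over $\mathcal K$. The set $\mathcal K$ is given by linear matrix inequalities and contains a ball about $\big(0,\frac{r^2}{2(n+p)}I\big)$. For both sets and all these functions, the outer radii, reciprocal inner radii and Lipschitz constants are polynomially bounded in $n,p,B,L,1/\varepsilon$.

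For such problems the ellipsoid method needs only approximate function values. Its cost is polynomial in the dimension and in the logarithms of these quantities and of the reciprocal accuracy [7, Chapter 4]. The same applies to the convex system (3.2), which Theorem 2.3 solves with a margin of at least $\delta$ in both residual bounds. Step 4 is covered by Theorem 2.2. □

Following [18], call $x\in\Omega_1$ *PLI-regular* if the conditions

$$\nabla g(x)y+\nabla h(x)z=0,\qquad Yg(x)=0,\qquad y\ge0 \tag{3.8}$$

force $\lambda=0$. At a feasible point this is MFCQ. Call $x\in\Omega_1$ an *infeasible stationary point* if $h(x)\ne0$ and some $\lambda\ne0$ satisfies (3.8) and $z^Th(x)=\|z\|_1\|h(x)\|_\infty$. These are the Fritz John conditions for minimizing $\|h\|_\infty$ over $\Omega_1$.

**Corollary 3.3.** *In addition to A1 and A2, suppose that $\Omega_1$ is compact, that MFCQ holds at every feasible point, and that there is no infeasible stationary point. (The last condition is automatic if $l=0$.) Then there is a constant $C$, depending on the problem, such that for all small $\varepsilon$ the output satisfies $g(x^*)<0$, $y^*>0$, $\|h(x^*)\|_\infty\le\varepsilon$ and*

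$$\|\nabla f(x^*)+\nabla g(x^*)y^*+\nabla h(x^*)z^*\|\le C\varepsilon,\qquad\|Y^*g(x^*)\|_\infty\le C\varepsilon .$$

*Thus an unscaled $\varepsilon$-KKT point is found in $O(\varepsilon^{-3/2})$ iterations.*

*Proof.* Suppose that, along a sequence $\varepsilon\to0$, either the algorithm always stops in Phase I, or it always stops in Phase II and $\|\lambda^*\|_1\to\infty$. Pass to a subsequence with $x^*\to\bar x$ and $\lambda^*/\|\lambda^*\|_1\to\bar\lambda\ne0$. By Theorem 3.2, $(\bar x,\bar\lambda)$ satisfies (3.8), so MFCQ forces $h(\bar x)\ne0$. This excludes the Phase II case. In the Phase I case, (3.7) gives $\bar z^Th(\bar x)=\|\bar z\|_1\|h(\bar x)\|_\infty$, since $r,\delta\to0$. Then $\bar x$ is an infeasible stationary point, a contradiction. So for small $\varepsilon$ the algorithm stops in Phase II with bounded $\nu^*$. □

**Remark.** a) The exponent $3/2$ is optimal already for $l=0$ and any fixed $m$. Take $g_i\equiv-1$. For $m\varepsilon\le\frac12$, an $\varepsilon$-Fritz John point then has $\|y\|_1\le1$, and hence $\|\nabla f\|\le2\varepsilon$. By [3, Theorem 1], in sufficiently high dimension every deterministic method with access to all derivatives needs $\Omega(\varepsilon^{-3/2})$ evaluations to find such a point. The functions used there have values $O(1)$, gradients $O(\varepsilon^{1/4})$, Hessians $O(\varepsilon^{1/2})$ and third derivatives $O(1)$. So they satisfy A1 with constants independent of $\varepsilon$. I do not know whether the factor $\sqrt{p+1}$ can be removed while keeping iterations of polynomial cost.

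b) Under A2, $\sqrt{p+1}\,\varepsilon^{-3/2}\le\varepsilon^{-7/4}$. For a fixed problem, the total arithmetic work is $\varepsilon^{-3/2}$ times a polynomial in $\log(1/\varepsilon)$. However, an iteration of [9] is only a trust region subproblem, while (2.3) is a semidefinite problem that uses the Hessian of every constraint. The stopping test of [9] is also stricter when the multipliers are large. When they are bounded, both tests give KKT residuals $O(\varepsilon)$.

c) Algorithm 3.1 is a descent method and does not trace the homotopy path of [18]. Its constants were chosen to keep the proof short, and it has not been tested numerically.
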